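\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Regression on manifolds with Sobolev parametrizations by fully connected deep neural networks}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Fully connected ReLU networks are known to estimate a $(p,C)$-smooth regression function on $\R^d$ at the rate $n^{-2p/(2p+d^*)}$, up to logarithms, if the predictor lies on a $d^*$-dimensional manifold with Lipschitz parametrizations. We ask how much of the Lipschitz condition is needed. Suppose that the derivatives of the parametrizations lie only in $L_\gamma$ and that the latent variable has a bounded density. Such a manifold can have Minkowski dimension $d$. It is shown that the same estimate keeps the same rate if $\gamma\ge 2pd^*/(2p+d^*)$, and that no estimate does so for smaller $\gamma$. Below this threshold the minimax rate is determined. It depends on $d$, and the networks attain it up to logarithms. For manifolds which are locally graphs the threshold and the rate are determined as well, and they differ from the general ones when $d<2d^*$.

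\section{Introduction}

A common explanation for the success of deep neural networks on high-dimensional data is that such data are governed by a few latent parameters. In nonparametric regression this explanation can be made precise. One observes independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of an $\R^d\times\R$-valued pair $(X,Y)$, and an estimate $m_n$ of $m(x)=\E\{Y\mid X=x\}$ is judged by its $L_2$ error $\int|m_n-m|^2\,d\PX$. We use the usual smoothness classes.

\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$, and let $C>0$. A function on $\R^d$ is \emph{$(p,C)$-smooth} if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $s$ and constant $C$. It belongs to $\cH(p,C)$ if, in addition, its partial derivatives of orders $0,\dots,q$ are bounded by $C$ in absolute value.
\end{definition}

For a predictor which is spread over a cube, the best possible rate on this class is $n^{-2p/(2p+d)}$ (Stone (1982)).

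\subsection{Intrinsic dimensionality}

Kohler, Langer and Reif (2023) showed that fully connected networks replace $d$ by $d^*$ in this rate when $X$ lies on a $d^*$-dimensional manifold with bi-Lipschitz parametrizations. It is notable that their parametrizations need no further regularity, however large $p$ is. This raises the question of how much regularity they really need.

A Lipschitz condition forbids strong stretching of any part of the parameter space, even of a very unlikely part. If $X=\psi(Z)$ for a latent variable $Z$, it is natural to require only a bound on a moment $\E\|\nabla\psi(Z)\|^\gamma$. We therefore modify Definition~2 of Kohler, Langer and Reif (2023) as follows. Here $|E|$ is the Lebesgue measure of $E$.

\begin{definition}\label{de2}
Let $2\le d^*<d$, $1\le\gamma\le\infty$ and $A\ge1$.

\noindent\textbf{a)} A compact set $\M\subset\R^d$ is a \emph{$d^*$-dimensional $W^{1,\gamma}$-manifold} if there are open sets $U_1,\dots,U_K\subset\R^d$ covering $\M$ and continuous injective maps $\psi_l:[0,1]^{d^*}\to\R^d$ with weak derivatives $\nabla\psi_l\in L_\gamma$ such that $\psi_l((0,1)^{d^*})=\M\cap U_l$ for all $l$.

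\noindent\textbf{b)} A probability measure $\mu$ belongs to $\cS(\gamma,A)$ if there is such a manifold with $K\le A$, $\M\subseteq[-A,A]^d$, $\|\nabla\psi_l\|_{L_\gamma}\le A$ and
\begin{equation}\label{dens}
\mu(B)\le A\cdot\sum_{l=1}^K|\psi_l^{-1}(B)|\qquad\text{for all Borel sets }B\subseteq\R^d.
\end{equation}

\noindent\textbf{c)} It belongs to $\cG(\gamma,A)$ if, in addition, the parametrizations are \emph{graphs}. This means $\psi_l(z)=\Lambda_l(z,\varphi_l(z))$, where $\varphi_l$ takes values in $\R^{d-d^*}$ and $\Lambda_l$ is an affine bijection of $\R^d$ such that $\Lambda_l$ and $\Lambda_l^{-1}$ are $A$-Lipschitz.
\end{definition}

Condition \eqref{dens} says that the latent variable has a bounded density. It cannot be dropped (Remark~\ref{re5}). The class $\cG(\gamma,A)$ describes the situation in which, locally, $d^*$ of the predictors determine the others. We omit $d^*=1$, because a $W^{1,1}$-curve has finite length and is therefore a Lipschitz image of an interval.

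\subsection{Neural networks}

Let $\sigma(t)=\max\{t,0\}$, applied to vectors componentwise. The class $\F(L,r)$ of fully connected networks with $L$ hidden layers of $r$ neurons consists of all functions
\[
W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_0
\]
with affine maps $W_0:\R^d\to\R^r$, $W_1,\dots,W_{L-1}:\R^r\to\R^r$ and $W_L:\R^r\to\R$. Neither the size of the weights nor the number of nonzero weights is restricted. We study the estimate of Kohler, Langer and Reif (2023),
\begin{equation}\label{est}
\tilde m_n=\arg\min_{f\in\F(L_n,r_n)}\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2,\qquad m_n=T_{c_2\log n}\,\tilde m_n,
\end{equation}
where $T_\beta$ denotes truncation to $[-\beta,\beta]$. Like them, we assume that the minimum is attained.

\subsection{Main results}

Let $\gamma^*=d^*\gamma/(d^*-\gamma)$ be the Sobolev exponent, with $\gamma^*=\infty$ for $\gamma\ge d^*$. Define the effective smoothness
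\begin{equation}\label{pstar}
p^*=\begin{cases}
\min\left\{p,\ \dfrac{d^*}{d}\cdot p+\dfrac{d-d^*}{d}\cdot\dfrac{\gamma^*}{2}\right\}&\text{for }\cS(\gamma,A),\\[3ex]
\min\left\{p,\ \dfrac{d^*}{d}\cdot p+\dfrac{\max\{d-d^*,d^*\}}{d}\cdot\dfrac{\gamma^*}{2}\right\}&\text{for }\cG(\gamma,A).
\end{cases}
\end{equation}
We show that, up to logarithms, the minimax rate is $n^{-2p^*/(2p^*+d^*)}$ and that \eqref{est} attains it. Thus the $d^*$-dimensional rate holds on $\cS(\gamma,A)$ exactly when $\gamma^*\ge2p$, that is, when
\[
\frac1\gamma\le\frac1{d^*}+\frac1{2p}.
\]
For graphs the condition is $\gamma^*\ge2p\cdot\min\{1,(d-d^*)/d^*\}$. So graphs and general parametrizations, which give the same rate in the Lipschitz case, can give different rates when $d<2d^*$.

The proof rests on a result for arbitrary designs. For \emph{every} distribution of $X$ on a cube we determine the minimax risk up to constants, and we show that \eqref{est} attains it up to logarithms. For this we construct networks of width of order $\sqrt N$ whose error at each point is controlled by the distance from that point to an arbitrary set of $N$ points.

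\subsection{Related results}

Network estimates on smooth manifolds were studied by Schmidt-Hieber (2019), Chen et al.\ (2022) and Jiao et al.\ (2023). Nakada and Imaizumi (2020) treated sparse networks on sets of small Minkowski dimension. Nagler and Langer (2026) did so for fully connected networks of flexible shape, with a much smaller logarithmic factor than ours. Zhang et al.\ (2023) and Chakraborty and Bartlett (2024) allow a set of small probability to be discarded, which leads to the effective Minkowski dimension and to the entropic dimension. All these notions count balls of one common radius. To give the $d^*$-dimensional rate, about $t^{-d^*}$ balls of radius $t$ must cover everything except mass $t^{2p}$. For every $\gamma<d^*$ this fails by a power of $t$ for some member of $\cS(\gamma,A)$ (Remark~\ref{re5}).

Several of our tools have earlier sources. The use of a coarse and a fine partition to save width, and of shifted partitions, is taken from Kohler and Langer (2021) and Kohler, Langer and Reif (2023). Radii which balance bias and variance locally for a given design appear in Ga\"iffas (2005), Kpotufe (2011) and Schmidt-Hieber and Zamolodtchikov (2024). The choice of our $N$ points is a quantization problem; see Kesseb\"ohmer, Niemann and Zhu (2023) for its exponent under general measures. For $\gamma^*>2p$, suitable points can also be obtained from the adaptive approximation of Sobolev functions by Birman and Solomjak (1967). We argue instead by truncation, in the manner of Maz'ya's capacity estimates, which also covers $\gamma^*\le2p$. The idea of filling space with a Sobolev map by stretching many tiny cubes goes back to Cesari; see Haj\l asz and Tyson (2008). To our knowledge, the thresholds and rates given by \eqref{pstar} are new.

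\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $B(x,t)$ for the closed ball and $\#S$ for the cardinality of $S$. A \emph{box} is a product of bounded intervals. For a box $R$, we obtain the closed box $R^0_\delta$ by moving each face inwards by $\delta$. Throughout, $n\ge2$. The letter $c$ denotes positive constants which may change from line to line. They depend only on $d,d^*,p,C,\gamma,A$ and, in bounds for \eqref{est}, on $c_1,\dots,c_4$ and a bound for $\E\exp(c_1Y^2)$. The minimax risk for a known design $\mu$ is
\[
\cR_n(\mu)=\inf_{\hat m_n}\ \sup_{m\in\cH(p,C)}\E\int|\hat m_n-m|^2\,d\mu,
\]
where $X$ has distribution $\mu$ and $Y-m(X)$ is standard normal and independent of $X$.

\subsection{Outline of the paper}

Section~\ref{se2} states the main results and derives them from an approximation result, proved in Section~\ref{se3}, and a packing result, proved in Section~\ref{se4}. Two auxiliary proofs are in the appendix.

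\section{Main results}\label{se2}

Let $\cC$ be one of the classes $\cS(\gamma,A)$ and $\cG(\gamma,A)$, and let $p^*$ be the corresponding number in \eqref{pstar}. Put $\ell_n=\log n$ in the borderline case
\[
\cC=\cG(\gamma,A),\qquad d<2d^*,\qquad\gamma^*=2p(d-d^*)/d^*,
\]
and $\ell_n=1$ in all other cases.

\begin{theorem}\label{th1}
Assume that $\PX\in\cC$, $m\in\cH(p,C)$ and $\E\exp(c_1Y^2)<\infty$ for some $c_1>0$. Let $m_n$ be given by \eqref{est} with
\[
L_n=\lceil c_3\log n\rceil,\qquad r_n=\Big\lceil c_4\cdot\sqrt{\ell_n}\cdot n^{\frac{d^*}{2(2p^*+d^*)}}\Big\rceil
\]
and sufficiently large constants $c_2,c_3,c_4$. Then
\[
\E\int|m_n-m|^2\,d\PX\le c\cdot(\log n)^6\cdot\ell_n\cdot n^{-\frac{2p^*}{2p^*+d^*}}.
\]
\end{theorem}

The exponent cannot be improved, even by an estimate which knows the manifold and the distribution of $X$.

\begin{theorem}\label{th2}
Let $A$ be sufficiently large, depending on $d$, $d^*$ and $\gamma$.

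\noindent\textbf{a)} For all $n$,
\[
c^{-1}\cdot n^{-\frac{2p^*}{2p^*+d^*}}\le\sup_{\mu\in\cC}\cR_n(\mu)\le c\cdot\ell_n\cdot n^{-\frac{2p^*}{2p^*+d^*}}.
\]
\textbf{b)} There is a single $\mu\in\cC$ such that, for all $n$,
\[
\cR_n(\mu)\ge c^{-1}\cdot(\log n)^{-4p-2d^*}\cdot n^{-\frac{2p^*}{2p^*+d^*}}.
\]
\end{theorem}

\begin{remark}
On $\cS(\gamma,A)$ with $\gamma\ge2pd^*/(2p+d^*)$, the architecture and the bound in Theorem~\ref{th1} are those which Kohler, Langer and Reif (2023) obtained for Lipschitz manifolds. We have not optimized the power of the logarithm. We also do not know whether the factor $\ell_n$ in Theorem~\ref{th2} is needed.
\end{remark}

\begin{remark}
Consider $d^*=4$ and parametrizations of finite Dirichlet energy, that is, $\gamma=2$. The four-dimensional rate holds exactly for $p\le2$. For graphs in $\R^5$ it holds exactly for $p\le8$. If $p=4$, the rate is $n^{-2/3}$ for graphs in $\R^5$, it is $n^{-9/14}$ for general manifolds in $\R^5$, and it is $n^{-3/5}$ for both in $\R^8$.
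\end{remark}

\begin{remark}
If Definition~\ref{de2} bounds the $W^{j,\gamma}$-norms of the $\psi_l$ for some $j\in\N$, then Theorems~\ref{th1} and \ref{th2}a) hold with $j\gamma$ in place of $\gamma$. The upper bounds follow from the Gagliardo--Nirenberg inequality $\|\nabla\psi\|_{L_{j\gamma}}\le c(j)\|\psi\|_{W^{j,\gamma}}^{1/j}\|\psi\|_\infty^{1-1/j}$. The proof of the lower bound applies unchanged, by Lemma~\ref{le4}(ii).
\end{remark}

Both theorems are consequences of a result for arbitrary designs. Call a finite family of balls $B(x_j,h_j)$ a \emph{packing} if $0<h_j\le1$ and the doubled balls $B(x_j,2h_j)$ are pairwise disjoint. The radii may differ. For a probability measure $\mu$ on $[-A,A]^d$ put
\begin{equation}\label{rho}
\rho_n(\mu)=\sup_{\text{packings}}\ \sum_j\min\Big\{h_j^{2p}\cdot\mu(B(x_j,h_j)),\ \frac1n\Big\}.
\end{equation}
Clearly $\rho_n(\mu)\le1$. Some ball of radius $1$ has mass at least $1/c$, so $\rho_n(\mu)\ge1/(cn)$.

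\begin{theorem}\label{th3}
Let $\mu$ be any probability measure on $[-A,A]^d$.

\noindent\textbf{a)} We have $c^{-1}\rho_n(\mu)\le\cR_n(\mu)\le c\,\rho_n(\mu)$.

\noindent\textbf{b)} Let $\PX=\mu$, and let $m$, $Y$, $c_2$ and $L_n$ be as in Theorem~\ref{th1}. If $r_n\ge c_5\sqrt{n\rho_n(\mu)}$ for a sufficiently large constant $c_5$, then \eqref{est} satisfies
\[
\E\int|m_n-m|^2\,d\mu\le c\cdot(\log n)^5\cdot\log(nr_n)\cdot\frac{r_n^2}{n}.
\]
For the smallest such $r_n$ this is at most $c\cdot(\log n)^6\cdot\cR_n(\mu)$.
\end{theorem}

We use \eqref{rho} through the following lemma, which is proved in the appendix.

\begin{lemma}\label{le1}
For every probability measure $\mu$ on $[-A,A]^d$ there is a nonempty set $S\subset\R^d$ with
\[
\#S\le c\cdot n\cdot\rho_n(\mu)\qquad\text{and}\qquad\int\dist(x,S)^{2p}\,\mu(dx)\le c\cdot\rho_n(\mu).
\]
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{th3}.}
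Part a) is proved in the appendix. For b) we use a known bound. If $m$ is bounded and $\E\exp(c_1Y^2)<\infty$, then for $L_n,r_n\ge2$
\begin{equation}\label{oracle}
\E\int|m_n-m|^2\,d\mu\le c\cdot\frac{(\log n)^3\log(L_nr_n^2)\,L_n^2r_n^2}{n}+2\inf_{f\in\F(L_n,r_n)}\int|f-m|^2\,d\mu.
\end{equation}
This combines Lemmas~18 and 19 in Supplement~B of Kohler and Langer (2021), the first of which is due to Bagirov, Clausen and Kohler (2009). It appears in this form in the proof of Theorem~1 of Kohler, Langer and Reif (2023), and it involves no manifold assumption.

Apply Theorem~\ref{th4} below to $m$, the set $S$ of Lemma~\ref{le1} and $\varepsilon=1/n$. For large $c_3$ and $c_5$ the resulting network lies in $\F(L_n,r_n)$. So the infimum in \eqref{oracle} is at most $c(\rho_n(\mu)+n^{-2})\le c\,r_n^2/n$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorems~\ref{th1} and \ref{th2}.}
Insert the bounds on $\rho_n$ from Theorem~\ref{th5} below into Theorem~\ref{th3}. \hfill$\Box$

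\section{Approximation of smooth functions near a finite set by deep neural networks}\label{se3}

\subsection{An approximation result}

\begin{theorem}\label{th4}
Let $f\in\cH(p,C)$, let $S\subset\R^d$ consist of $N\ge1$ points, and let $0<\varepsilon\le1/2$. There is a network $\hat f\in\F(\lceil c\log(1/\varepsilon)\rceil,\lceil c\sqrt N\rceil)$ such that
\[
|\hat f(x)-f(x)|\le c\cdot\big(\dist(x,S)^p+\varepsilon\big)\qquad\text{for all }x\in[-A,A]^d.
\]
\end{theorem}

\begin{remark}
If $S$ is an $M^{-2}$-net of a Lipschitz manifold and $\varepsilon$ is of order $M^{-2p}$, we recover the depth, width and error in Theorem~2 of Kohler, Langer and Reif (2023). What we need is that the spacing of $S$ may vary strongly from place to place.
\end{remark}

\subsection{Idea of the proof of Theorem~\ref{th4}}

At each dyadic scale only of the order of $N$ cubes are close to $S$. For each scale we build a network which is a lower bound for $f$ everywhere and is accurate on the inner parts of these cubes. The maximum over the scales then selects the right scale at every point. There are three key steps.
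\begin{enumerate}
\item Group $N$ arbitrary cubes into about $\sqrt N$ boxes with about $\sqrt N$ cubes each.
\item Treat one scale with six layers, by selecting first the box and then the cube.
\item Take the maximum over all scales and over shifted partitions.
\end{enumerate}
Values are passed on to later layers by $t=\sigma(t)-\sigma(-t)$. In particular, for $r\ge2$ the classes $\F(L,r)$ increase with $L$ and $r$. In the next two lemmas, $\mathcal P$ is a translate of the partition $\{h(\nu+[0,1)^d):\nu\in\Z^d\}$, the family $\cQ\subset\mathcal P$ has at most $N$ members, and $J=\lceil\sqrt N\rceil$.

\subsection{Key step 1 of the proof of Theorem~\ref{th4}: Grouping the cubes}

\begin{lemma}\label{le2}
There are disjoint boxes $R_1,\dots,R_I$ with $I\le(2d+1)J$, each a union of cubes of $\mathcal P$, which together contain all cubes of $\cQ$ and each of which contains at most $J$ of them.
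\end{lemma}

\noindent\textbf{Proof.}
Identify the cubes with their indices, and choose $T$ with $\cQ\subseteq\{-T,\dots,T\}^d$. Order the latter set lexicographically and cut it into at most $J$ intervals, each containing at most $J$ members of $\cQ$. It suffices to split each interval into at most $2d+1$ boxes.

Let $u<v$ be the endpoints of an interval, and let $i$ be the first position in which they differ. The interval is the disjoint union of the following boxes:
\begin{itemize}
\item the singletons $\{u\}$ and $\{v\}$;
\item the set of $\nu$ which agree with $u$ before position $i$ and satisfy $u_i<\nu_i<v_i$;
\item for each $l>i$, the set of $\nu$ which agree with $u$ before position $l$ and satisfy $\nu_l>u_l$;
\item for each $l>i$, the set of $\nu$ which agree with $v$ before position $l$ and satisfy $\nu_l<v_l$. \hfill$\Box$
\end{itemize}

\subsection{Key step 2 of the proof of Theorem~\ref{th4}: A network for one scale}

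\begin{lemma}\label{le3}
Let $K\ge d$ and $b>0$, and let $P_D:\R^K\to\R$ be affine for $D\in\cQ$. There is a network $G:\R^K\to\R$ with six hidden layers of at most $c(K)\cdot J$ neurons which has the following property. Let $y\in[-b,b]^K$ and $x=(y_1,\dots,y_d)$, and let $D\in\mathcal P$ contain $x$. If $D\notin\cQ$, then $G(y)=0$. If $D\in\cQ$, then
\[
0\le G(y)\le\sigma(P_D(y)),
\]
with equality on the right when $x\in D^0_{h/4}$.
\end{lemma}

\noindent\textbf{Proof.}
The $\ell_1$-distance from $x$ to a closed box $R=\prod_l[\alpha_l,\beta_l]$ is
\begin{equation}\label{l1}
\Delta(x,R)=\sum_{l=1}^d\big(\sigma(\alpha_l-x_l)+\sigma(x_l-\beta_l)\big).
\end{equation}
Take the boxes of Lemma~\ref{le2}. The first two layers compute, for $i\le I$,
\[
w_i=\sigma\Big(1-\frac{16}h\Delta\big(x,(R_i)^0_{h/16}\big)\Big),\qquad
v_i=\sigma\Big(1-\frac{16}h\Delta\big(x,(R_i)^0_{h/8}\big)\Big).
\]
Put $v=\sum_iv_i$. Then $v=1$ on $D^0_{h/4}$ for every $D\in\cQ$. If $v>0$, then $x\in(R_{i_0})^0_{h/16}$ for some $i_0$, so that $w_{i_0}=1$ and $w_i=0$ for $i\ne i_0$.

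The third layer passes on the $w_i$ and computes the vectors
\[
y^{[i]}=\sigma\big(y-b(1-w_i)\mathbf 1\big)-\sigma\big(-y-b(1-w_i)\mathbf 1\big),\qquad\mathbf 1=(1,\dots,1).
\]
If $v>0$, then $y^{[i_0]}=y$ and all other $y^{[i]}$ vanish. In this case, for any $a_i\in\R^K$ and $a_i'\in\R$,
\[
\sum_{i=1}^I\big(\langle a_i,y^{[i]}\rangle+a_i'w_i\big)=\langle a_{i_0},y\rangle+a_{i_0}'.
\]
So a single neuron of the fourth layer can use a different affine function of $y$ in each box.

Let $D_{i,1},D_{i,2},\dots$ be the cubes of $\cQ$ in $R_i$. For each $j\le J$ we use $2d+1$ such neurons to compute $\sigma(P_{D_{i_0,j}}(y))$ and the terms of \eqref{l1} for the box $(D_{i_0,j})^0_{h/4}$. If $R_i$ contains fewer than $j$ cubes of $\cQ$, the corresponding affine functions are zero. Let $b'>0$ bound all $|P_D|$ on $[-b,b]^K$. The fifth layer has $J$ neurons whose sum $\tilde G$ is always nonnegative and, if $v>0$, equals
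\[
\tilde G=\sum_{D\in\cQ:\,D\subseteq R_{i_0}}\sigma\Big(\sigma(P_D(y))-\frac{4b'}h\,\Delta\big(x,D^0_{h/4}\big)\Big).
\]
The summand of $D$ vanishes for $x\notin D$. It is at most $\sigma(P_D(y))$, with equality on $D^0_{h/4}$. The sixth layer gives
\[
G=\min\{\tilde G,b'v\}=\sigma(\tilde G)-\sigma(\tilde G-b'v).
\]
If $v>0$, the assertion follows from the formula for $\tilde G$. If $v=0$, then $G=0$ and $x$ lies in none of the sets $D^0_{h/4}$, $D\in\cQ$, so the assertion holds again. Each layer has at most $c(K)(I+J)$ neurons. \hfill$\Box$

\subsection{Key step 3 of the proof of Theorem~\ref{th4}: Combining the scales}

\noindent\textbf{Proof of Theorem~\ref{th4}.}
We approximate $g=f+C$, which takes values in $[0,2C]$. A product of a fixed number of bounded inputs can be approximated within $\varepsilon$ by a network of bounded width and depth at most $c\log(1/\varepsilon)$ (Yarotsky (2017); Lemma~8 in Supplement~A of Kohler and Langer (2021)). Hence a network of this size computes a vector $y(x)$, bounded on $[-A,A]^d$, which consists of $x$ followed by $\varepsilon$-approximations of all monomials of degrees $2,\dots,q$.

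Let $h=2^{-l}$ with $0\le l\le l_0=\lceil\log_2(1/\varepsilon)/p\rceil$, and let $\tau\in\{0,h/2\}^d$. Consider the partition into cubes of side $h$, shifted by $\tau$. Let $\cQ_{h,\tau}$ consist of its cubes which meet $[-A,A]^d$ and have distance at most $h$ from $S$. There are at most $4^dN$ of them.

For $D\in\cQ_{h,\tau}$, the Taylor polynomial of $g$ of degree $q$ at the center of $D$ differs from $g$ by at most $ch^p$ on $D$. Its coefficients with respect to the monomials are bounded by $c$. Replace the monomials by the entries of $y(x)$ and subtract $c_6(h^p+\varepsilon)$ for a suitable constant $c_6$. This gives an affine function $P_D$ with
\[
g(x)-2c_6(h^p+\varepsilon)\le P_D(y(x))\le g(x)\qquad(x\in D\cap[-A,A]^d).
\]
Let $G_{h,\tau}$ be the corresponding network of Lemma~\ref{le3}, and set
\[
\hat g(x)=\max_{h,\tau}G_{h,\tau}(y(x)),\qquad\hat f=\hat g-C.
\]
We place the $2^d(l_0+1)$ networks one after another and pass on $y(x)$ and the current maximum. The maximum is updated by $\max\{t,t'\}=\sigma(t)+\sigma(t'-t)$, valid for $t\ge0$. The depth and width are then as claimed.

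Let $x\in[-A,A]^d$. Since $g\ge0$, Lemma~\ref{le3} gives $0\le\hat g(x)\le g(x)\le2C$. This settles the case $\dist(x,S)>1$. Otherwise let $h$ be the smallest of our scales with $h\ge\dist(x,S)$. Then $h^p\le2^p\dist(x,S)^p+\varepsilon$. For a suitable shift $\tau$, the cube $D$ containing $x$ satisfies $x\in D^0_{h/4}$, and it belongs to $\cQ_{h,\tau}$. Hence
\[
\hat g(x)\ge P_D(y(x))\ge g(x)-2c_6(h^p+\varepsilon).\tag*{$\Box$}
\]

\section{Packings of balls on a Sobolev manifold}\label{se4}

\subsection{A packing result}

\begin{theorem}\label{th5}
Let $\cC$, $p^*$ and $\ell_n$ be as in Section~\ref{se2}, and put $\phi_n=n^{-2p^*/(2p^*+d^*)}$.

\noindent\textbf{a)} Every $\mu\in\cC$ satisfies $\rho_n(\mu)\le c\,\ell_n\phi_n$.

\noindent\textbf{b)} Let $A$ be sufficiently large. For each $n$ there is $\mu\in\cC$ with $\rho_n(\mu)\ge\phi_n/c$. There is also a single $\mu\in\cC$ with $\rho_n(\mu)\ge(\log n)^{-4p-2d^*}\phi_n/c$ for all $n$.
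\end{theorem}

\subsection{Idea of the proof of Theorem~\ref{th5}}

To put mass into a ball, a parametrization must cross the surrounding annulus, and the Sobolev inequality shows how much energy this costs. The annuli of a packing are disjoint, so the costs add up (key step~1). A graph pays more if its codimension is small, because it can move far only in $d-d^*$ directions (key step~2). For the lower bounds we stretch tiny cubes into many parallel sheets (key step~3) and insert them into a closed manifold (key step~4).

In this section we write $k=d^*$ and $k'=d-d^*$. For $1\le\gamma<k$ we have $\gamma^*/\gamma=1+\gamma^*/k$, and the Sobolev--Poincar\'e inequality states that
\begin{equation}\label{sob}
\int_Q\|u-u_Q\|^{\gamma^*}\le c\Big(\int_Q\|\nabla u\|^\gamma\Big)^{1+\gamma^*/k}.
\end{equation}
Here $Q\subset\R^k$ is any cube, $u\in W^{1,\gamma}(Q)$ has mean $u_Q$, and $c$ does not depend on $Q$.

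The function $t\mapsto\min\{t,1/n\}$ is increasing and subadditive. By \eqref{dens}, it therefore suffices for a) to bound
\[
\Sigma=\sum_j\min\big\{h_j^{2p}|E_j|,\ 1/n\big\},\qquad E_j=\psi^{-1}(B_j),
\]
for one parametrization $\psi$ and a packing of balls $B_j=B(x_j,h_j)$ which all meet $[-A,A]^d$.

\subsection{Key step 1 of the proof of Theorem~\ref{th5}: The upper bound for $\cS(\gamma,A)$}

If $\gamma\ge k$, replace it by an exponent in $[1,k)$ with $\gamma^*\ge2p$. This does not change $p^*$, so we may assume $\gamma<k$. The sets $F_j=\psi^{-1}(B(x_j,2h_j))$ are disjoint, and so are the balls $B_j\subseteq[-A-2,A+2]^d$. Hence the numbers
\[
t_j=\int_{F_j}\|\nabla\psi\|^\gamma+|E_j|+h_j^d
\]
satisfy $\sum_jt_j\le c$. At most one index has $|F_j|>1/2$. It contributes at most $1/n\le\phi_n$ to $\Sigma$, and we discard it.

For the other indices consider $u_j(z)=\sigma\big(h_j-\dist(\psi(z),B_j)\big)$. It equals $h_j$ on $E_j$ and vanishes outside $F_j$. It is a $1$-Lipschitz function of $\psi$, so it lies in $W^{1,\gamma}$ and satisfies $\|\nabla u_j\|\le\|\nabla\psi\|$ almost everywhere. Moreover, $\nabla u_j=0$ almost everywhere on $\{u_j=0\}$. Since $u_j$ vanishes on at least half of $Q=[0,1]^k$, we have $\|u_j\|_{L_{\gamma^*}}\le3\|u_j-(u_j)_Q\|_{L_{\gamma^*}}$. Thus \eqref{sob} gives
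\[
h_j^{\gamma^*}|E_j|\le c\,t_j^{1+\gamma^*/k}.
\]
If $\gamma^*\ge2p$, it follows that
\[
h_j^{2p}|E_j|=\big(h_j^{\gamma^*}|E_j|\big)^{2p/\gamma^*}|E_j|^{1-2p/\gamma^*}\le c\,t_j^{1+2p/k}.
\]
If $\gamma^*<2p$, it follows that
\[
h_j^{2p}|E_j|=h_j^{\gamma^*}|E_j|\cdot\big(h_j^d\big)^{(2p-\gamma^*)/d}\le c\,t_j^{1+\gamma^*/k+(2p-\gamma^*)/d}.
\]
In both cases the exponent of $t_j$ is $1+2p^*/k$. Let $\theta=k/(2p^*+k)$ be its reciprocal. From $\min\{t,1/n\}\le t^\theta n^{\theta-1}$ we obtain
\[
\Sigma\le c\,n^{\theta-1}\sum_jt_j\le c\,\phi_n.
\]
This proves a) for $\cS(\gamma,A)$. It also proves a) for $\cG(\gamma,A)$ if $k'\ge k$ or $\gamma\ge k$, since the two values in \eqref{pstar} then agree.

\subsection{Key step 2 of the proof of Theorem~\ref{th5}: The upper bound for graphs}

Let $\psi(z)=\Lambda(z,\varphi(z))$, $k'<k$ and $\gamma<k$. For $h\in\{1,1/2,1/4,\dots\}$ let $\Sigma_h$ be the part of $\Sigma$ with $h/2<h_j\le h$. Put
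\[
\alpha=\frac{k'}{k'+\gamma^*},\qquad\beta=(2p+k)\alpha-k=\frac{2pk'-k\gamma^*}{k'+\gamma^*}.
\]
We claim that
\begin{equation}\label{three}
\Sigma_h\le c\cdot\min\big\{h^{2p},\ n^{\alpha-1}h^\beta,\ h^{-d}/n\big\}.
\end{equation}
The first bound holds because the $E_j$ are disjoint. The third holds because at most $ch^{-d}$ balls take part in $\Sigma_h$.

For the second bound divide $[0,1]^k$ into $h^{-k}$ cubes $Q$ of side $h$. Let $\Sigma_{h,Q}$ be defined like $\Sigma_h$ with $E_j\cap Q$ in place of $E_j$, so that $\Sigma_h\le\sum_Q\Sigma_{h,Q}$. Put
\[
e_Q=\int_Q\big(1+\|\nabla\psi\|^\gamma\big),\qquad b_Q=h^{2p-\gamma^*}e_Q^{1+\gamma^*/k}.
\]
Since $e_Q\ge h^k$, we have $b_Q\ge h^{2p+k}$.

Let $t\ge1$. The set $\psi(Q)$ lies within distance $ch$ of an affine subspace of dimension $k'$. By comparing volumes, at most $ct^{k'}$ of the balls meet $\psi(Q)\cap B(\psi_Q,th)$. For the other balls, the sets $E_j\cap Q$ are disjoint subsets of $\{z\in Q:\|\psi(z)-\psi_Q\|>th\}$. Markov's inequality and \eqref{sob} therefore give
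\[
\Sigma_{h,Q}\le c\big(t^{k'}/n+t^{-\gamma^*}b_Q\big).
\]
This also holds for $0<t<1$, because $\Sigma_{h,Q}\le h^{2p+k}\le b_Q$. The choice $t=(nb_Q)^{1/(k'+\gamma^*)}$ yields $\Sigma_{h,Q}\le c\,n^{\alpha-1}b_Q^\alpha$.

Because $k'<k$, the exponent of $e_Q$ in $b_Q^\alpha$ satisfies
\[
\alpha\Big(1+\frac{\gamma^*}k\Big)=\frac{kk'+k'\gamma^*}{kk'+k\gamma^*}<1.
\]
The average of the $e_Q$ is at most $ch^k$. By Jensen's inequality, $\sum_Qb_Q^\alpha\le ch^{-k}h^{(2p+k)\alpha}=ch^\beta$. This proves \eqref{three}.

It remains to sum over the dyadic values of $h$. If $\beta\le0$, then $p^*=p$. We use the first bound in \eqref{three} for $h\le n^{-1/(2p+k)}$ and the second for larger $h$. Both equal $\phi_n$ at the dividing point. Hence $\Sigma\le c\phi_n$ if $\beta<0$, and $\Sigma\le c\phi_n\log n$ if $\beta=0$, which is the borderline case.

If $\beta>0$, then $2p^*/k=(2p+\gamma^*)/d$. Since $(\beta+d)/\alpha=2p+\gamma^*+d$, the second and third bounds agree at $\bar h=n^{-1/(2p+\gamma^*+d)}$. We use the second for $h\le\bar h$ and the third for larger $h$, and obtain $\Sigma\le c\bar h^{-d}/n=c\phi_n$. This completes the proof of a).

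\subsection{Key step 3 of the proof of Theorem~\ref{th5}: Stretching small cubes into sheets}

Let $\gamma<k$. Put $k_0=k'$ if $\cC=\cG(\gamma,A)$ and $k'<k$, and $k_0=k$ otherwise. This will be the dimension of the sheets. With $\kappa=(d-k_0)\gamma^*/k$, definition \eqref{pstar} reads
\begin{equation}\label{kappa}
\frac{2p^*}k=\min\Big\{\frac{2p}k,\ \frac{2p+\kappa}d\Big\}.
\end{equation}

\begin{lemma}\label{le4}
Let $h=2^{-ki}$ with $i\in\N$. There are an injective $C^\infty$-map $\Psi_h:\R^k\to\R^d$ and a set $E_h\subset[0,1]^k$ with the following properties.
\begin{enumerate}
\item[(i)] $\Psi_h(z)=(z,0)$ for $z\notin(0,1)^k$, and $\Psi_h([0,1]^k)\subseteq[-5,5]^d$. If $\cC=\cG(\gamma,A)$, then $\Psi_h$ has the form $z\mapsto(z,\varphi(z))$.
\item[(ii)] $\int_{[0,1]^k}\|\nabla^j\Psi_h\|^{\gamma/j}\le c(j)$ for every $j\in\N$.
\item[(iii)] $|E_h|=8^{-k}h^\kappa$.
\item[(iv)] $|E_h\cap\Psi_h^{-1}(B(x,t))|\le c\,t^{k_0}h^{d-k_0}|E_h|$ for all $x\in\R^d$ and $0<t\le h$.
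\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Put
\[
J=h^{-(d-k_0)},\qquad\eta=J^{-1/k}=2^{-i(d-k_0)},\qquad\delta=\tfrac18J^{-1/(k-\gamma)}\le\eta/8.
\]
Divide $[0,1]^k$ into $J$ cubes $Q_\nu$ of side $\eta$. Fix a $C^\infty$-function $\chi:\R^k\to[0,1]$ with support in $(-1,1)^k$ and $\chi=1$ on $V=[-1/2,1/2]^k$. We shall choose points $z_\nu\in(Q_\nu)^0_{\eta/4}$ and smooth maps $\Phi_\nu:[-1,1]^k\to[-5,5]^d$ with three properties:
\begin{enumerate}
\item[(A)] $\Phi_\nu(u)=(z_\nu+\delta u,0)$ wherever $\chi(u)=0$.
\item[(B)] The derivatives of $\Phi_\nu$ of each order are bounded uniformly in $\nu$ and $h$.
\item[(C)] A ball $B$ of radius $t\le h$ meets at most $c$ of the sets $\Phi_\nu(V)$, and $|V\cap\Phi_\nu^{-1}(B)|\le(2t)^{k_0}$.
\end{enumerate}
We then define $\Psi_h(z_\nu+\delta u)=\Phi_\nu(u)$ for $u\in(-1,1)^k$, $\Psi_h(z)=(z,0)$ elsewhere, and $E_h=\bigcup_\nu(z_\nu+\delta V)$. By (A), this map is smooth. By (B), the integral in (ii) is at most $c(j)(1+J\delta^{k-\gamma})\le2c(j)$. Next, $|E_h|=J\delta^k=8^{-k}J^{-\gamma^*/k}$, which is (iii). By (C), the left side of (iv) is at most $c\delta^kt^{k_0}=ct^{k_0}|E_h|/J$, which is (iv). It remains to choose $z_\nu$ and $\Phi_\nu$ and to check injectivity.

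\emph{Case 1: $k'<k$ and $k_0=k'$.} Here $\eta=h$. Let $z_\nu$ be the center of $Q_\nu$ and put
\[
\Phi_\nu(u)=\big(z_\nu+\delta u,\ \chi(u)\cdot(u_1,\dots,u_{k'})\big).
\]
Properties (A) and (B) are clear. For (C), the first $k$ coordinates leave at most $c$ values of $\nu$, and the others confine $u_1,\dots,u_{k'}$ to intervals of length $2t$. The map $\Psi_h$ is a graph, hence injective.

\emph{Case 2: $k'\ge k$.} Here $k_0=k$, and each cube of the grid of side $h$ in $[0,1]^k$ contains $(h/\eta)^k=h^{-(k'-k)}$ of the $Q_\nu$. Within each such cube, label the $Q_\nu$ bijectively by the points $v_\nu\in(h\Z\cap[0,1))^{k'-k}$. Let $z_\nu$ be the center of $Q_\nu$ and put
\[
\Phi_\nu(u)=\big(z_\nu+\delta u,\ \chi(u)\cdot u,\ \chi(u)\cdot v_\nu\big),
\]
where the last block is absent if $k'=k$. Again (A) and (B) are clear. For (C), the first and last blocks leave at most $c$ values of $\nu$, and the middle block confines $u$ to a cube of side $2t$. Again $\Psi_h$ is a graph.

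\emph{Case 3: $k'<k$ and $k_0=k$.} This occurs only for $\cC=\cS(\gamma,A)$. Write points of $\R^k$ as $u=(u',u'')\in\R^{k'}\times\R^{k-k'}$. Since $\eta^k=h^{k'}$, exactly $\eta^{-(k-k')}=(\eta/h)^{k'}$ of the $Q_\nu$ project onto any given cube $Q'$ of the grid of side $\eta$ in $[0,1]^{k'}$. The cube $(Q')^0_{\eta/4}$ contains that many points of a grid of spacing $h/2$. We can therefore choose the $z_\nu$ such that all the $z_\nu'$ are at least $h/2$ apart in the maximum norm.

Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Put $\delta'=\min\{\delta,h/8\}$ and
\[
a_1(\xi)=\delta+(\delta'-\delta)\zeta(\xi),\qquad a_2(\xi)=\delta+(1-\delta)\zeta(\xi-1),\qquad\xi(u)=\chi(u)(u_1+4).
\]
With $e_1$ the first unit vector of $\R^{k'}$, define
\[
\Phi_\nu(u)=\big(z_\nu'+a_1(\xi(u))\,u',\ \ z_\nu''+a_2(\xi(u))\,u'',\ \ \chi(u)\,(u'+4e_1)\big).
\]
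As the height $\xi$ increases, the cube is first narrowed in the directions $u'$ and then widened in the directions $u''$. Properties (A) and (B) are clear. On $V$ we have $\xi\ge2$, so
\[
\Phi_\nu(u)=(z_\nu'+\delta'u',\ z_\nu''+u'',\ u'+4e_1)\qquad(u\in V).
\]
The first block leaves at most $c$ values of $\nu$, and the other two confine $u$ to a cube of side $2t$. This is (C).

Now suppose that two points have the same image under $\Psi_h$, and let $\xi$ be coordinate $k+1$ of this image. On the open cube $O_\nu=z_\nu+\delta(-1,1)^k$ this coordinate equals $\xi(u)$, and outside all $O_\nu$ it is zero.
\begin{itemize}
\item If $\xi\le1$, then $a_1(\xi),a_2(\xi)\le\delta$. So for a point of $O_\nu$ the first $k$ coordinates of the image lie in $O_\nu$, while for a point outside all $O_\nu$ they are those of the point itself. Hence the two points coincide or lie in the same $O_\nu$.
\item If $\xi>1$, then each point lies in some $O_\nu$, and $a_1(\xi)\le h/8$. By the separation of the $z_\nu'$, they lie in the same $O_\nu$.
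\end{itemize}
Within one $O_\nu$, the value $\xi$ and the first $k$ coordinates determine $u$, since $a_1(\xi),a_2(\xi)>0$. Thus $\Psi_h$ is injective. \hfill$\Box$

\subsection{Key step 4 of the proof of Theorem~\ref{th5}: The lower bounds}

We first note a general bound. Let $0<t\le1$, and let $\pi\le\mu$ be a measure of total mass $w>0$ with $\pi(B(x,t))\le\theta w$ for all $x$. Then
\begin{equation}\label{low}
\rho_n(\mu)\ge c^{-1}\min\big\{w\,t^{2p},\ 1/(n\theta)\big\}.
\end{equation}
Indeed, finitely many balls of radius $t$ with centers in $(t/\sqrt d)\Z^d$ cover $[-A,A]^d$, and they split into at most $c$ packings. One of these packings has $\pi$-mass at least $w/c$. Each of its balls $B$ contributes at least $\pi(B)\min\{t^{2p},1/(n\theta w)\}$ to \eqref{rho}.

Let
\[
U_1=(0,1)^k\times(-1,1)^{k'},\qquad W=[1/4,3/4]^k\times[-1/2,1/2]^{k'}.
\]
Fix a compact $k$-dimensional $C^\infty$-submanifold $\M_0\subset\R^d$ without boundary such that $\M_0\cap U_1=(0,1)^k\times\{0\}$, for example a large sphere with a flattened cap. Cover the compact set $\M_0\setminus U_1$ by finitely many open sets $U_2,\dots,U_K$ which avoid $W$ and in which $\M_0$ has smooth graph parametrizations. Below, $\mu$ is always the distribution of $\psi_1(Z)$ for $Z$ uniform on $[0,1]^k$, so \eqref{dens} holds.

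If $p^*=p$, take $\M=\M_0$ and $\psi_1(z)=(z,0)$. Then \eqref{low} with $\pi=\mu$, $t=n^{-1/(2p+k)}$ and $\theta=(2t)^k$ gives both assertions of b).

If $p^*<p$, then $\gamma<k$, and we use the following construction, which is possible for every $\gamma<k$. Put $\lambda_i=1/(100i^2)$ and $h_i=2^{-ki}$. Since $\sum_i12\lambda_i<1/4$, there are disjoint cubes $C_i=y_i+\lambda_i[-6,6]^k$ in $[1/4,3/4]^k$. Define
\[
\psi_1(z)=(y_i,0)+\lambda_i\Psi_{h_i}\big((z-y_i)/\lambda_i\big)\quad\text{for }z\in C_i,\qquad\psi_1(z)=(z,0)\quad\text{otherwise}.
\]
The $i$-th modification of $z\mapsto(z,0)$ is smooth, is supported in the interior of $C_i$ and has size at most $c\lambda_i$. By Lemma~\ref{le4}(ii), the $\gamma$-th power of its derivative has integral at most $c\lambda_i^k$. So the sum of the modifications converges uniformly and in $W^{1,\gamma}$. Thus $\psi_1$ is continuous and $\|\nabla\psi_1\|_{L_\gamma}\le c$.

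Each $C_i$ is mapped injectively into $C_i\times[-6\lambda_i,6\lambda_i]^{k'}\subset W$. Hence $\psi_1$ is injective, and
\[
\M=(\M_0\setminus U_1)\cup\psi_1([0,1]^k)
\]
agrees with $\M_0$ outside $W$. It follows that $\M$ is a $W^{1,\gamma}$-manifold with the covering $U_1,\dots,U_K$, and that $\mu\in\cC$ if $A$ is large enough.

Let $\pi_i\le\mu$ be the image under $\psi_1$ of Lebesgue measure on $y_i+\lambda_iE_{h_i}$. By Lemma~\ref{le4}, we may apply \eqref{low} with $w=8^{-k}\lambda_i^kh_i^\kappa$, $t=\lambda_ih_i$ and $\theta=ch_i^d$. This gives
\[
\rho_n(\mu)\ge c^{-1}\lambda_i^{2p+k}\min\big\{h_i^{2p+\kappa},\ h_i^{-d}/n\big\}\qquad(i\in\N).
\]
Choose the smallest $i$ with $h_i\le n^{-1/(2p+\kappa+d)}$. By \eqref{kappa}, the minimum is then at least $\phi_n/c$. Since $i\le c\log n$, the second assertion of b) follows. For the first, make only one modification, namely on $C_1$, and use in it the map $\Psi_{h_i}$ with this $i$. The factor $\lambda_i^{2p+k}$ is then replaced by the constant $\lambda_1^{2p+k}$. \hfill$\Box$

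\begin{remark}\label{re5}
Let $\cC=\cS(\gamma,A)$ and $\gamma<d^*$, and consider the last construction with all modifications in place. It does not depend on $p$, and it shows three more things.

First, by Lemma~\ref{le4}(iv), at least $h_i^{-d}/c$ balls of radius $\lambda_ih_i$ are needed to cover $\M$. So $\M$ has Minkowski dimension $d$.

Second, discarding mass does not restore the dimension $d^*$. Fix $0<\vartheta<\min\{1,2p/\kappa\}$, let $t$ be small, and choose $i$ with $h_i$ of order $t^\vartheta$. Then $t\le\lambda_ih_i$, and $\pi_i$ has mass greater than $2t^{2p}$. By Lemma~\ref{le4}(iv), a set of $\mu$-measure at least $1-t^{2p}$ cannot be covered by fewer than
\[
c^{-1}\,t^{-d^*-\vartheta(d-d^*)}\,(\log(1/t))^{-2d^*}
\]
balls of radius $t$. This holds even when $\gamma^*\ge2p$, where Theorem~\ref{th1} gives the $d^*$-dimensional rate.

Third, condition \eqref{dens} is needed. Rescale the $\pi_i$ to have masses proportional to $i^{-2}$ with sum one. By \eqref{low} and Theorem~\ref{th3}a), the resulting distribution on $\M$ has minimax risk at least $n^{-2p/(2p+d)}$, up to a constant and a power of $\log n$.
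\end{remark}

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{le1}.}
For $x\in[-A,A]^d$ put
\[
h(x)=\min\Big\{1,\ \inf\big\{t>0:\ t^{2p}\mu(B(x,t))\ge1/n\big\}\Big\}.
\]
The infimum is attained, because the balls are closed. We have $h\ge n^{-1/(2p)}$. The function $h$ is $1$-Lipschitz, since $B(x,t)\subseteq B(x',t+\|x-x'\|)$.

In the \emph{first step} we show that $\int h^{2p}\,d\mu\le c\rho_n(\mu)$. Take a maximal family of points $x_j\in[-A,A]^d$ for which the balls $B(x_j,h(x_j)/20)$ are disjoint. It is finite, as $h$ is bounded from below. Put $t_j=h(x_j)/8$. By maximality, for every $x\in[-A,A]^d$ there is $j$ with
\[
20\|x-x_j\|\le h(x)+h(x_j)\le2h(x_j)+\|x-x_j\|.
\]
So the balls $B(x_j,t_j)$ cover the cube. If $B(x_i,2t_i)$ meets $B(x_j,2t_j)$, the Lipschitz property gives $3/5\le t_i/t_j\le5/3$. By comparing volumes, this happens for at most $c$ indices $i$ for each $j$. Hence the balls $B(x_j,t_j)$ split into at most $c$ packings. Since $t_j<h(x_j)$, we have $t_j^{2p}\mu(B(x_j,t_j))<1/n$. Moreover, $h\le9t_j$ on $B(x_j,t_j)\cap[-A,A]^d$. Therefore
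\[
\int h^{2p}\,d\mu\le9^{2p}\sum_jt_j^{2p}\mu(B(x_j,t_j))\le c\,\rho_n(\mu).
\]

In the \emph{second step} we choose points $y_1,y_2,\dots$ successively. Call $x\in[-A,A]^d$ available if $h(x)<1$ and $B(x,2h(x))$ is disjoint from all balls $B(y_i,2h(y_i))$ chosen so far. As long as there are available points, choose one at which $h$ is at most twice its infimum over the available points. The process stops after finitely many steps. The balls $B(y_i,h(y_i))$ form a packing, and each contributes $1/n$ to \eqref{rho}. So there are at most $n\rho_n(\mu)$ of them.

Let $S$ consist of the $y_i$ and a fixed $1$-net of $[-A,A]^d$. Since $n\rho_n(\mu)\ge1/c$, we have $\#S\le cn\rho_n(\mu)$. If $h(x)=1$, then $\dist(x,S)\le h(x)$. If $h(x)<1$, let $y_i$ be the point whose choice made $x$ unavailable. Then $h(y_i)\le2h(x)$, and so $\|x-y_i\|\le2h(x)+2h(y_i)\le6h(x)$. The first step now gives the assertion. \hfill$\Box$

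\medskip
\noindent\textbf{Proof of Theorem~\ref{th3}a).}
For the \emph{upper bound} take $S$ from Lemma~\ref{le1}, and partition $\R^d$ into its Voronoi cells, breaking ties by a fixed order. Let $\mathcal V\subseteq L_2(\mu)$ be the space of functions which are polynomials of degree at most $q$ on each cell. Then $\dim\mathcal V\le cn\rho_n(\mu)$. Taylor expansion at the points of $S$ shows that each $m\in\cH(p,C)$ has squared distance at most $c\int\dist(x,S)^{2p}\mu(dx)\le c\rho_n(\mu)$ from $\mathcal V$. Let $(f_l)$ be an orthonormal basis of $\mathcal V$ and put
\[
\hat m_n=\sum_l\Big(\frac1n\sum_{i=1}^nY_if_l(X_i)\Big)f_l.
\]
Each coefficient is unbiased for $\int mf_l\,d\mu$ and has variance at most $(1+C^2)/n$. So the risk is at most $c\rho_n(\mu)$.

For the \emph{lower bound} we use Assouad's method. Fix a packing $B(x_j,h_j)$, $j\le J$. Let $\chi_0:\R^d\to[0,1]$ be a $C^\infty$-function with support in $B(0,2)$ and $\chi_0=1$ on $B(0,1)$. For a sufficiently small constant $c_7>0$, the functions $\tilde g_j(x)=c_7h_j^p\chi_0((x-x_j)/h_j)$ lie in $\cH(p,C/2)$. Multiplying $\tilde g_j$ by a factor in $(0,1]$, we obtain $g_j$ with
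\[
\int g_j^2\,d\mu=\min\Big\{\int\tilde g_j^2\,d\mu,\ \frac1n\Big\}\ge\min\Big\{c_7^2h_j^{2p}\mu(B(x_j,h_j)),\ \frac1n\Big\}.
\]
The supports are disjoint, so any two points lie in at most two of them. Hence $m_\omega=\sum_j\omega_jg_j$ belongs to $\cH(p,C)$ for every $\omega\in\{0,1\}^J$.

If $\omega$ and $\omega'$ differ only in position $j$, the Kullback--Leibler divergence between the two laws of the sample is $\frac n2\int g_j^2\,d\mu\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly distributed $\omega$, every test for $\omega_j$ therefore errs with probability at least $1/4$.

Given an estimate $\hat m_n$, apply this to the test which selects whichever of $0$ and $g_j$ is closer to $\hat m_n$ in $L_2(\mu)$ on $B(x_j,2h_j)$. When this test errs, the squared error of $\hat m_n$ on that ball is at least $\frac14\int g_j^2\,d\mu$. Thus
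\[
\cR_n(\mu)\ge\frac1{16}\sum_j\int g_j^2\,d\mu.
\]
Taking the supremum over all packings completes the proof. \hfill$\Box$

\end{document}
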